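# SHARP STEP-SIZE RULES FOR THE PARALLEL SUBGRADIENT METHOD ON SMOOTH CONVEX PROBLEMS: THE ROLE OF THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

#### Abstract

The parallel subgradient method of Hishinuma and Iiduka averages the projected steps of several users, and its weak convergence theorem assumes square-summable step sizes. We ask which step sizes are needed, and how the answer depends on the shape of the constraint set. We treat solvable convex problems with Lipschitz gradients in a real Hilbert space, and nonincreasing, vanishing, nonsummable step sizes $\lambda_n$. The method converges weakly to a solution of every such problem if and only if $\lambda_n=O(n^{-1/2})$. On the cone of positive semidefinite $d\times d$ matrices with $d\ge3$, the exact condition is $\sum_n\lambda_n^{7/3}<\infty$. On the class of polyhedra it is $\sum_n\lambda_n^3<\infty$, and on a ball no condition is needed. The exponents $7/3$ and $3$ are cases of a sharp exponent $2+1/(2m-1)$, where $m$ is the order of an error bound for the normal cone.

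## 1. Introduction

We study the following problem.

**Problem 1.1.** Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f_1,\dots,f_K\colon H\to\mathbb R$ be convex with Lipschitz continuous gradients. Assuming that a solution exists,

$$
\text{minimize } f(x):=\sum_{i=1}^K f_i(x)\ \text{ subject to } x\in C .
$$

For these data, the parallel subgradient method of Hishinuma and Iiduka [6] reads

$$
x_{n+1}:=\frac1K\sum_{i=1}^K P_C\bigl(x_n-\lambda_n\nabla f_i(x_n)\bigr),\tag{1.1}
$$

where $P_C$ is the metric projection. Their Theorem 3.6 also covers nonsmooth $f_i$. It gives weak convergence to a solution when the subgradients stay bounded, $\sum_n\lambda_n=\infty$, and $\sum_n\lambda_n^2<\infty$. The set $C$ only has to be simple, meaning that $P_C$ is easy to compute. Balls, boxes and semidefinite cones are therefore treated alike.

If the average in (1.1) were taken before the projection, we would have the gradient projection method, which needs no square summability. Any further restriction on the step sizes is thus the price of projecting first. Does this price depend on the shape of $C$?

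Call $\{\lambda_n\}\subset(0,\infty)$ a *diminishing rule* if it is nonincreasing, tends to $0$, and has infinite sum. Call it *admissible* for a class of instances of Problem 1.1 if (1.1) converges weakly to a solution for every instance in the class and every initial point.

**Theorem 1.2.** *Let $\{\lambda_n\}$ be a diminishing rule.*

1. *It is admissible for all instances if and only if $\lambda_n=O(n^{-1/2})$.*
2. *For each real $m\ge1$, it is admissible for all instances of order $m$ (Definition 2.2) if and only if $\sum_n\lambda_n^{2+1/(2m-1)}<\infty$.*
3. *For each $d\ge3$, it is admissible for all instances on the cone of positive semidefinite $d\times d$ matrices, with the Frobenius norm, if and only if $\sum_n\lambda_n^{7/3}<\infty$.*
4. *It is admissible for all instances on polyhedra if and only if $\sum_n\lambda_n^3<\infty$.*
5. *It is admissible for all instances on closed balls.*

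*In each necessity statement, two users suffice.*

For $\lambda_n=(n+1)^{-a}$ with $0<a\le1$, this gives the following ranges.

| Constraint sets | Admissible exponents |
|---|---|
| all closed convex sets | $a\ge1/2$ |
| semidefinite cone, $d\ge3$ | $a>3/7$ |
| all polyhedra | $a>1/3$ |
| balls | $a>0$ |

In particular, the common rule $\lambda_n=c/\sqrt{n+1}$ is always admissible, although it is not square summable.

Square summability is also assumed in the sequel [7], and in the analysis of the distributed projected subgradient method [11], which reduces to (1.1) for uniform weights. Its continuous-time counterpart is the sufficient condition given in [1] for flows with a quadratic penalty. Wang and Ren [15, Theorem 2] state convergence for all vanishing nonsummable steps on compact subsets of Euclidean space. Theorem 4.3 below shows that this must be understood as convergence of the distance to the solution set, since the iterates can fail to converge even on a polytope. Choi and Kim [4] found that the constant-step error bound of the distributed method improves on a half-space. Their problems are strongly convex, so the iterates cannot wander among solutions. We know of no earlier necessary and sufficient step-size condition for (1.1).

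Several ingredients of our proofs have precedents. Reading averaging as a quadratic penalty is standard [16]. Comparison points built from past iterates appear in [17], and comparison points shifted from a solution by the order of the step size appear in [10]. The square-root error bound for semidefinite constraints goes back to Sturm [13]; see [9] for error bounds on faces of cones. Our examples change behavior from one scale to the next, as do the ill-behaved convex functions of [3, 5].

Section 2 fixes the notation and defines the order of an instance. Section 3 proves convergence, Section 4 constructs the divergent examples, and Section 5 lists remaining questions.

## 2. Preliminaries

### 2.1. Cones and the product space

For $y\in C$, let $N_C(y):=\{v:\langle v,z-y\rangle\le0\ (z\in C)\}$. Its polar $T_C(y)$ is the closure of $\mathbb R_+(C-y)$. Moreau's decomposition [2, Chapter 6] gives

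$$
\operatorname{dist}(h,T_C(y))=\max\{\langle h,v\rangle: v\in N_C(y),\ \|v\|\le1\}.\tag{2.1}
$$

A *polyhedron* is an intersection of finitely many closed half-spaces. We write $\operatorname{ri}$ for relative interior.

We equip $H^K$ with $\langle\mathbf p,\mathbf q\rangle:=K^{-1}\sum_i\langle p_i,q_i\rangle$ and identify $z\in H$ with $(z,\dots,z)$. Every $\mathbf q\in H^K$ has the orthogonal decomposition $\mathbf q=\bar q+\mathbf q^\perp$, where $\bar q:=K^{-1}\sum_iq_i$.

### 2.2. Main problem

The following is in force throughout.

**Assumption 2.1.**

(A1) $C$ is nonempty, closed and convex.

(A2) Each $f_i$ is convex and has an $L$-Lipschitz gradient.

(A3) The set $X$ of minimizers of $f$ over $C$ is nonempty. The minimum is denoted by $f^\star$.

(A4) $\{\lambda_n\}$ is a diminishing rule.

Note that $-\nabla f(y)\in N_C(y)$ for $y\in X$.

**Definition 2.2.** Let $m\ge1$. An instance has *order $m$* if the following hold for every $y$ in a dense subset of $X$.

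(B1) $\operatorname{dist}(y+h,C)=O(\|h\|^2)$ as $h\to0$ in $T_C(y)$.

(B2) There are a finite-dimensional closed convex cone $F\subset N_C(y)$ with $-\nabla f(y)\in\operatorname{ri}F$, and a vector $e\perp F$, such that

$$
\operatorname{dist}(v,F)^m\le-\langle e,v\rangle\qquad(v\in N_C(y),\ \|v\|\le1).
$$

Thus $m$ measures how quickly the normal cone leaves a supporting hyperplane along the face containing $-\nabla f(y)$. Proposition 3.7 verifies the definition for familiar sets.

We use two standard facts. The first follows by applying [14, Lemma 1] to $\log(1+a_n)$.

**Proposition 2.3.** *If $a_n,b_n\ge0$, $\sum_nb_n<\infty$ and $a_{n+1}\le(1+b_n)a_n+b_n$, then $\{a_n\}$ converges.*

**Proposition 2.4** (Baire; see [8, Theorem 24.14]). *A real-valued pointwise limit of continuous functions on a nonempty compact metric space has a point of continuity.*

## 3. Parallel algorithm

**Algorithm 3.1** ([6]).

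*Step 0.* Choose $x_0\in H$ and set $n:=0$.

*Step 1.* For each $i$, form $y_{i,n}:=P_C(x_n-\lambda_n\nabla f_i(x_n))$.

*Step 2.* Set $x_{n+1}:=K^{-1}\sum_iy_{i,n}$, increase $n$ by one, and return to Step 1.

Since $x_n\in C$ for $n\ge1$, we may shift the index and assume $x_0\in C$. Write $\mathbf y_n:=(y_{1,n},\dots,y_{K,n})$. For $\lambda>0$, define the convex function

$$
\Phi_\lambda(\mathbf q):=\frac1K\Bigl(\sum_{i=1}^Kf_i(q_i)-f^\star\Bigr)+\frac{\|\mathbf q^\perp\|^2}{2\lambda}.
$$

The basic estimate [6, Lemma 3.3] compares all users with one point and has an error of order $\lambda_n^2$. We allow a different comparison point for each user.

**Lemma 3.2.** *Fix $y\in X$ and put $R_n:=1+\|x_n-y\|$. There is $M>0$ such that, for all $n$ and all $\mathbf q\in C^K$,*

$$
\|x_{n+1}-x_n\|\le\|\mathbf y_n-x_n\|\le M\lambda_nR_n,\tag{3.1}
$$

$$
\lambda_n\bigl(\Phi_{\lambda_n}(\mathbf y_n)-\Phi_{\lambda_n}(\mathbf q)\bigr)\le\tfrac12\|x_n-\bar q\|^2-\tfrac12\|x_{n+1}-\bar q\|^2+M\lambda_n^3R_n^2.\tag{3.2}
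$$

*Proof.* Since $x_n\in C$, we have $\|y_{i,n}-x_n\|\le\lambda_n\|\nabla f_i(x_n)\|$. With (A2), this gives (3.1). Convexity, the descent lemma and the projection inequality give

$$
\begin{aligned}
f_i(y_{i,n})-f_i(q_i)&\le\langle\nabla f_i(x_n),y_{i,n}-q_i\rangle+\tfrac L2\|y_{i,n}-x_n\|^2\\
&\le\lambda_n^{-1}\langle x_n-y_{i,n},y_{i,n}-q_i\rangle+\tfrac L2\|y_{i,n}-x_n\|^2 .
\end{aligned}
$$

Average over $i$ and use

$$
\begin{aligned}
\langle x_n-\mathbf y_n,\mathbf y_n-\mathbf q\rangle
&=\langle x_n-x_{n+1},x_{n+1}-\bar q\rangle-\langle\mathbf y_n^\perp,\mathbf y_n^\perp-\mathbf q^\perp\rangle\\
&\le\tfrac12\bigl(\|x_n-\bar q\|^2-\|x_{n+1}-\bar q\|^2-\|\mathbf y_n^\perp\|^2+\|\mathbf q^\perp\|^2\bigr).
\end{aligned}
$$

After enlarging $M$, we obtain (3.2) from (3.1). ∎

**Lemma 3.3.** *Let $y\in X$, and let $v_i\in N_C(y)$ satisfy $\sum_iv_i=-\nabla f(y)$. Put $u_i:=\nabla f_i(y)+v_i$ and $\Delta_i(q):=f_i(q)-f_i(y)-\langle\nabla f_i(y),q-y\rangle$. Then, for $\mathbf q\in C^K$,*

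$$
\Phi_\lambda(\mathbf q)+\frac\lambda2\|\mathbf u\|^2=\frac1K\sum_{i=1}^K\bigl(\Delta_i(q_i)+\langle v_i,y-q_i\rangle\bigr)+\frac{\|\mathbf q^\perp+\lambda\mathbf u\|^2}{2\lambda}\ \ge0.\tag{3.3}
$$

*Proof.* We have $\bar u=0$, so $\langle\mathbf u,\mathbf q-y\rangle=\langle\mathbf u,\mathbf q^\perp\rangle$. Expanding the square gives the identity. Every term on its right side is nonnegative. ∎

**Lemma 3.4.** *If $\{x_n\}$ is bounded, then $f(x_n)\to f^\star$. If, in addition, $\|x_n-y\|^2-\|x_n-y'\|^2$ converges for all $y,y'$ in a dense subset of $X$, then $\{x_n\}$ converges weakly to a point of $X$.*

*Proof.* Put $a_n:=(f(x_n)-f^\star)/K\ge0$. The $f_i$ are Lipschitz on bounded sets. Hence (3.1), and (3.2) with $\mathbf q=z$, give $M'$ such that $|a_{n+1}-a_n|\le M'\lambda_n$ and

$$
\frac{\lambda_n}K\bigl(f(x_n)-f(z)\bigr)\le\tfrac12\|x_n-z\|^2-\tfrac12\|x_{n+1}-z\|^2+M'\lambda_n^2\qquad(z\in C).\tag{3.4}
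$$

Let $t_n:=\sum_{k<n}\lambda_k$, and let $a(\cdot)$ interpolate the points $(t_n,a_n)$ linearly. This function is bounded and Lipschitz.

Suppose that $a_{n_j}\ge\varepsilon>0$ along a subsequence. By the Arzelà–Ascoli theorem, we may assume that $a(t_{n_j}+\cdot)$ converges locally uniformly to a Lipschitz function $\tilde a\ge0$ on $\mathbb R$, with $\tilde a(0)\ge\varepsilon$. Fix $t\in\mathbb R$ and $h>0$, and sum (3.4) over those $n$ for which $t_n-t_{n_j}\in[t,t+h)$. The sum of $\lambda_n^2$ over this range tends to $0$ as $j\to\infty$.

Taking a fixed $z\in X$ bounds $\int_t^{t+h}\tilde a$ independently of $t$ and $h$, so $\tilde a$ is integrable. Taking for $z$ the first iterate in the range gives

$$
\int_t^{t+h}\tilde a\le h\,\tilde a(t).
$$

Thus $\tilde a'\le0$ wherever the derivative exists, and $\tilde a$ is nonincreasing. Then $\tilde a\ge\varepsilon$ on $(-\infty,0]$, contradicting integrability. Hence $f(x_n)\to f^\star$.

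By weak lower semicontinuity, all weak cluster points lie in $X$. The additional hypothesis and boundedness show that $\langle x_n,y-y'\rangle$ converges for all $y,y'\in X$. For two weak cluster points $y,y'$, this yields $\|y-y'\|^2=0$. ∎

### 3.1. Step-size rule for an arbitrary constraint

**Theorem 3.5.** *Under Assumption 2.1, if $\lambda_n=O(n^{-1/2})$, then $\{x_n\}$ converges weakly to a point of $X$.*

*Proof.* We first define sequences that do not depend on a choice of solution. The hypothesis implies that $\lambda_n\sum_{k\le n}\lambda_k$ is bounded. Choose $\eta>0$ so that

$$
\alpha_n:=\eta\lambda_n\sum_{k<n}\lambda_k,\qquad\alpha_n':=\alpha_n+\eta\lambda_n^2
$$

satisfy $\alpha_n'\le1/2$. Put $\theta_n:=\lambda_{n+1}/\lambda_n$ and $\gamma_n:=\eta\lambda_n^2/(1-\alpha_n)$. Both lie in $(0,1]$, and

$$
\alpha_{n+1}=\theta_n\alpha_n',\qquad\alpha_n'=(1-\gamma_n)\alpha_n+\gamma_n,\qquad1-\gamma_n=\frac{1-\alpha_n'}{1-\alpha_n}.
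$$

Let $E_n:=\Phi_{\lambda_n}(\mathbf y_n)/\lambda_n$, $B_0:=0$, $z_0:=x_0$, and

$$
B_{n+1}:=(1-\gamma_n)B_n+\gamma_nE_n,\qquad z_{n+1}:=\frac{(1-\gamma_n)\alpha_nz_n+\gamma_nx_{n+1}}{\alpha_n'}.
$$

Lemma 3.3, applied at any one solution with all $v_i$ equal, gives $\kappa\ge0$ with $E_n\ge-\kappa$. Hence $B_n\ge-\kappa$.

Now fix $y\in X$. Convexity of the $f_i$ gives the scaling inequality

$$
\Phi_{\theta\lambda}\bigl(y+\theta(\mathbf q-y)\bigr)\le\theta\,\Phi_\lambda(\mathbf q)\qquad(0<\theta\le1).
$$

Define comparison points by $\mathbf q_0:=y$ and

$$
\mathbf q_{n+1}:=y+\theta_n\bigl((1-\gamma_n)\mathbf q_n+\gamma_n\mathbf y_n-y\bigr).
$$

By induction, the scaling inequality and the convexity of $\Phi_{\lambda_n}$ yield

$$
\mathbf q_n\in C^K,\qquad\Phi_{\lambda_n}(\mathbf q_n)\le\lambda_nB_n,\qquad\bar q_n=(1-\alpha_n)y+\alpha_nz_n.
$$

Apply (3.2) with $\mathbf q=\mathbf q_n$. Its left side is at least

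$$
\lambda_n^2(E_n-B_n)=\frac{1-\alpha_n}{\eta}(B_{n+1}-B_n),
$$

and its right side is affine in $\bar q$. With $\rho_n:=\alpha_n/(1-\alpha_n)$, we obtain

$$
\begin{aligned}
\frac2\eta(B_{n+1}-B_n)\le{}&\|x_n-y\|^2-\|x_{n+1}-y\|^2\\
&+\rho_n\bigl(\|x_n-z_n\|^2-\|x_{n+1}-z_n\|^2\bigr)+4M\lambda_n^3R_n^2.
\end{aligned}\tag{3.5}
$$

Put $\rho_n':=\alpha_n'/(1-\alpha_n')$. Then $\rho_n'\ge\max\{\rho_n,\rho_{n+1}\}$ and $x_{n+1}-z_{n+1}=(\rho_n/\rho_n')(x_{n+1}-z_n)$. Therefore

$$
\rho_{n+1}\|x_{n+1}-z_{n+1}\|^2\le\rho_n\|x_{n+1}-z_n\|^2.\tag{3.6}
$$

Set

$$
V_n:=\|x_n-y\|^2+\rho_n\|x_n-z_n\|^2+\frac2\eta(B_n+\kappa)\ \ge\ \|x_n-y\|^2.
$$

By (3.5) and (3.6), $V_{n+1}\le V_n+8M\lambda_n^3(1+V_n)$. Since $\sum_n\lambda_n^3<\infty$, Proposition 2.3 shows that $V_n$ converges. In particular, $\{x_n\}$ is bounded. Only the first term of $V_n$ depends on $y$, so $\|x_n-y\|^2-\|x_n-y'\|^2$ converges for all $y,y'\in X$. Lemma 3.4 now applies. ∎

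### 3.2. Step-size rules for structured constraints

**Theorem 3.6.** *Suppose that Assumption 2.1 holds, the instance has order $m$, and $\sum_n\lambda_n^p<\infty$ for $p:=2+1/(2m-1)$. Then $\{x_n\}$ converges weakly to a point of $X$.*

*Proof.* Take $y$, $F$ and $e$ as in Definition 2.2. Choose $v_1,\dots,v_K$ to minimize

$$
\frac12\sum_i\|\nabla f_i(y)+v_i\|^2\quad\text{subject to}\quad v_i\in F,\ \ \sum_iv_i=-\nabla f(y),
$$

and put $u_i:=\nabla f_i(y)+v_i$. This finite-dimensional problem has a feasible point in $\operatorname{ri}(F^K)$, namely the one with equal components. The equality constraint therefore has a Lagrange multiplier $w$ [12, Theorem 28.2]. For $d_i:=w-u_i$, the optimality conditions read

$$
\langle d_i,v\rangle\le0\quad(v\in F),\qquad\langle d_i,v_i\rangle=0.\tag{3.7}
$$

Let $A:=\max_i\|d_i\|$. For $0<\lambda\le1$, put

$$
\tau:=\lambda^{m/(2m-1)},\qquad h_i:=\lambda d_i+A\tau e,\qquad z(\lambda):=y+\lambda w+A\tau e.
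$$

Then $\tau^2\le\lambda\le\tau$ and $\lambda\tau^2=\lambda^p$.

We show that $y+h_i$ is nearly feasible. Let $v\in N_C(y)$ with $\|v\|\le1$, and put $t:=\operatorname{dist}(v,F)$. By (3.7) and (B2),

$$
\langle h_i,v\rangle\le A(\lambda t-\tau t^m)\le A\tau^2.
$$

For the last inequality, note that $\tau t^m\ge\lambda t$ if $t\ge\lambda^{1/(2m-1)}$, and $\lambda t\le\tau^2$ otherwise. Thus $\operatorname{dist}(h_i,T_C(y))\le A\tau^2$ by (2.1). Since $\|h_i\|=O(\tau)$, (B1) gives

$$
q_i:=P_C(y+h_i)=y+h_i+O(\tau^2)\qquad(\lambda\to0).
$$

Next we estimate the three terms on the right side of (3.3).

- By (A2), $\Delta_i(q_i)=O(\tau^2)$.
- By (3.7) and $e\perp F$, we have $\langle v_i,h_i\rangle=0$. Hence $\langle v_i,y-q_i\rangle=O(\tau^2)$.
- Since $\mathbf h^\perp=-\lambda\mathbf u$, the last term is $O(\tau^4/\lambda)=O(\tau^2)$.

Take $\lambda=\lambda_n$ with $n$ large. Applying (3.3) to both $\mathbf q$ and $\mathbf y_n$ gives

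$$
\Phi_{\lambda_n}(\mathbf q)-\Phi_{\lambda_n}(\mathbf y_n)\le\Phi_{\lambda_n}(\mathbf q)+\frac{\lambda_n}2\|\mathbf u\|^2=O(\tau^2).
$$

Put $z_n:=z(\lambda_n)$, so that $\bar q=z_n+O(\tau^2)$. By (3.1), replacing $\bar q$ with $z_n$ changes the right side of (3.2) by $O(\lambda_n^pR_n)$. As $p\le3$, there is $M'$ such that, for large $n$,

$$
\|x_{n+1}-z_n\|^2\le\|x_n-z_n\|^2+M'\lambda_n^p\bigl(1+\|x_n-z_n\|^2\bigr).
$$

The numbers $\varepsilon_n:=\|z_{n+1}-z_n\|$ are summable because $\{\lambda_n\}$ is monotone, and

$$
\|x_{n+1}-z_{n+1}\|^2\le(1+\varepsilon_n)\|x_{n+1}-z_n\|^2+\varepsilon_n+\varepsilon_n^2.
$$

Proposition 2.3 shows that $\|x_n-z_n\|$ converges. Since $z_n\to y$, so does $\|x_n-y\|$. Lemma 3.4 finishes the proof. ∎

A finite-dimensional cone is *spectrahedral* if it equals $\{v:\mathcal B(v)\succeq0\}$ for a linear map $\mathcal B$ into symmetric matrices.

**Proposition 3.7.**

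(i) *Every instance on a polyhedron has order $1$. The same holds if $C$ is given by finitely many convex inequalities with Lipschitz gradients and a strictly feasible point.*

(ii) *Let $\dim H<\infty$ and $C=\{x:\mathcal A(x)\succeq0\}$, where $\mathcal A$ is an affine map into symmetric matrices and $\mathcal A(\hat x)\succ0$ for some $\hat x$. If the normal cones of $C$ are spectrahedral, then every instance on $C$ has order $2$.*

*Proof.* Fix $y\in X$, and put $N:=N_C(y)$ and $\hat v:=-\nabla f(y)$.

(i) Let $h\in T_C(y)$ be small. For a polyhedron, $y+h\in C$. In the second case, $y+h$ violates the inequalities by $O(\|h\|^2)$, and a move of that order toward the strictly feasible point restores feasibility. This proves (B1).

In both cases, $N$ is generated by finitely many vectors $a_j$. Let $F$ be the face with $\hat v\in\operatorname{ri}F$. Faces of such cones are exposed, so some $e\perp F$ satisfies $\langle e,a_j\rangle\le-\|a_j\|$ whenever $a_j\notin F$. For $v=\sum_jt_ja_j$ with $t_j\ge0$,

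$$
\operatorname{dist}(v,F)\le\sum_{a_j\notin F}t_j\|a_j\|\le-\langle e,v\rangle.
$$

(ii) For $h\in T_C(y)$, the quadratic form of $\mathcal A(y+h)$ is nonnegative on $\ker\mathcal A(y)$. A Schur complement gives $\mathcal A(y+h)\succeq-O(\|h\|^2)I$ for small $h$. Moving toward $\hat x$ proves (B1).

Write $N=\{v:\mathcal B(v)\succeq0\}$, and let $\Pi$ be the orthogonal projector onto $\ker\mathcal B(\hat v)$. Put $S:=\{v:\Pi\mathcal B(v)=0\}$ and $F:=N\cap S$. Since $\mathcal B(\hat v)$ is positive definite on its range, $\hat v$ is interior to $F$ in $S$.

Let $v\in N$ with $\|v\|\le1$, and put $v':=P_Sv$. With constants independent of $v$, we have

$$
\|v-v'\|\le c_1\|\Pi\mathcal B(v)\|,\qquad\mathcal B(v')\succeq-c_2\|v-v'\|I.
$$

Hence $v'+c_3\|v-v'\|\hat v\in F$, and

$$
\operatorname{dist}(v,F)^2\le c_4\operatorname{tr}\bigl(\Pi\mathcal B(v)^2\bigr)\le c_5\operatorname{tr}\bigl(\Pi\mathcal B(v)\bigr).
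$$

This is (B2) with $e:=-c_5\mathcal B^*(\Pi)$. ∎

Part (ii) covers the semidefinite cone and the unit ball of the operator norm, whose normal cones are linear copies of semidefinite cones. It also covers finite products of second-order cones. If $-\nabla f(y)\in\operatorname{ri}N_C(y)$ on a dense subset of $X$, then $F=N_C(y)$ and $e=0$ give order $1$. On these sets, the drop from $3$ to $7/3$ therefore requires a failure of strict complementarity.

The experiments in [6] use a ball. For smooth objectives, this constraint imposes no restriction.

**Proposition 3.8.** *Under Assumption 2.1, if $C$ is a closed ball, then $\{x_n\}$ converges weakly to a point of $X$.*

*Proof.* The iterates are bounded, so Lemma 3.4 settles the case where $X$ is a singleton. Otherwise, strict convexity makes $X\cap\operatorname{int}C$ dense in $X$. A point $y$ of this set has $\nabla f(y)=0$, so it is fixed by the map in (1.1) once $\lambda_n$ is small. That map is nonexpansive for $\lambda_n\le2/L$ by the Baillon–Haddad theorem [2, Chapter 18]. Thus $\|x_n-y\|$ is eventually nonincreasing, and Lemma 3.4 applies. ∎

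## 4. Divergent examples

In this section $K=2$, and $\{\lambda_n\}$ is a given diminishing rule.

### 4.1. An arbitrary constraint

**Theorem 4.1.** *If $n\lambda_n^2$ is unbounded, there are a closed convex cone $C\subset\mathbb R^3$ and linear functions $f_1,f_2$ such that $0\in X$, but $\|x_n\|\to\infty$ for every initial point.*

*Proof.* For $k\ge1$, choose $n_k$ so that $\delta_k:=\lambda_{n_k}$ satisfies $n_k\delta_k^2\ge k^24^k$. Define

$$
\varphi(s,c):=\sum_{k\ge1}4^{-k}\max\{|c|-\delta_ks/k,\,0\},\qquad C:=\{(s,b,c):b\ge\varphi(s,c)\},
$$

and let $f_1:=b+c$ and $f_2:=b-c$. Then $f=2b\ge0$ on $C$, so $0\in X$. The iteration maps are nonexpansive, so it suffices to treat $x_0=0$.

By symmetry, $x_n=(s_n,b_n,0)$, and user 2 projects $(s_n,b_n-\lambda_n,\lambda_n)$ to a point $(s_{n+1},b_{n+1},c_n')$. Hence there are $\mu_n\ge0$ and $(\varphi_s,\varphi_c)\in\partial\varphi(s_{n+1},c_n')$ with

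$$
s_{n+1}=s_n-\mu_n\varphi_s,\qquad b_{n+1}=b_n-\lambda_n+\mu_n,\qquad c_n'=\lambda_n-\mu_n\varphi_c.
$$

Since $x_n\in C$, the projection moves the point by at most $\sqrt2\lambda_n$. Thus $\mu_n\le\sqrt2\lambda_n$, and $|\varphi_c|\le1/3$ gives $c_n'>\lambda_n/2$. Also $\varphi_s\le0$, so $\{s_n\}$ is nondecreasing.

Suppose that $s_n\le S$ for all $n$, and take $k>2S$. For $n\le n_k$, we have $c_n'>\delta_k/2>\delta_ks_{n+1}/k$. The $k$th term of $\varphi$ is then positive, so $\varphi_s\le-4^{-k}\delta_k/k$. Moreover,

$$
\sum_{n\le n_k}\mu_n=b_{n_k+1}+\sum_{n\le n_k}\lambda_n\ge n_k\delta_k.
$$

It follows that $s_{n_k+1}\ge4^{-k}n_k\delta_k^2/k\ge k>S$, a contradiction. Hence $s_n\to\infty$. ∎

### 4.2. Instances of order $m$

We will show that averaging can hold the iterates at distance at least a constant times $\lambda_n^{m/(2m-1)}$ from the solution set. The next lemma turns this distance into a drift along the solution set. Give $\Sigma:=\{-1,1\}^{\mathbb N}$ the product topology.

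**Lemma 4.2.** *There are convex functions $D_\sigma\colon\mathbb R^2\to[0,\infty)$, $\sigma\in\Sigma$, with the following properties.*

(i) *Each $\nabla D_\sigma$ is Lipschitz, and $\nabla D_\sigma(s,a)$ is jointly continuous in $(\sigma,s,a)$.*

(ii) *On $\{a\ge0\}$, the zero set of $D_\sigma$ is $[-1,1]\times\{0\}$, and $0\le\partial_aD_\sigma\le2a$.*

(iii) *If $\sigma_k=\epsilon$ for all large $k$, then $\epsilon\,\partial_sD_\sigma(s,a)\le-a^2/288$ at all points near $[-1,1]\times\{0\}$ with $a\ge0$ and $\epsilon s\le1$.*

*Proof.* Let $h(t):=\max_{0\le\theta\le1}(\theta t-\theta^2/2)$, so that $h'(t)=\min\{1,\max\{t,0\}\}$. Choose $\psi\in C^2(\mathbb R)$ with $\psi(s)=s$ on $[-1,1]$, $|\psi|\le2$, and $\psi',\psi''$ bounded. Put $\chi(s):=\frac12\|\psi''\|_\infty\operatorname{dist}(s,[-1,1])^2$ and

$$
D_\sigma(s,a):=\sum_{k\ge0}4^{-k}\Bigl[h\bigl(2^ka-3-\sigma_k\psi(s)\bigr)+\chi(s)\Bigr].
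$$

The functions $\chi\pm\theta\psi$ are convex for $0\le\theta\le1$. Each summand is therefore a maximum of convex functions.

The series of gradients converges locally uniformly, uniformly in $\sigma$. The factor $h''$ in the $k$th summand vanishes unless $1\le2^ka\le6$, which holds for at most three $k$. Hence the Hessians of the partial sums are uniformly bounded almost everywhere. This proves (i).

The $k$th copy of $h$ and its derivative vanish unless $2^{-k}<a$. If $2^{-k}\le a/6$, that copy is positive and $h'=1$. These facts give the zero set and $\partial_aD_\sigma\le\sum_{2^{-k}<a}2^{-k}\le2a$, proving (ii).

At the points in (iii), we have $\psi'\ge1/2$ and $\epsilon\chi'\le0$, and every $k$ with $2^{-k}<a$ has $\sigma_k=\epsilon$. Thus all terms of $\epsilon\,\partial_sD_\sigma$ are nonpositive. For $a>0$, the index with $a/12<2^{-k}\le a/6$ contributes at most $-a^2/288$. ∎

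For $m\ge1$, consider the power cone

$$
Q_m:=\{(a,b,c):a,b\ge0,\ |c|\le\sqrt2\,a^{1/m}b^{1-1/m}\},
$$

where $b^0:=1$. Let $J:=[-1,1]\times\{(0,0,0)\}\subset\mathbb R^4$.

**Theorem 4.3.** *Let $m\ge1$ and $\sum_n\lambda_n^{2+1/(2m-1)}=\infty$. Let $C\subset\mathbb R\times Q_m$ be closed, convex, invariant under $c\mapsto-c$, and equal to $\mathbb R\times Q_m$ in a neighborhood of $J$. For every $\sigma\in\Sigma$, the instance*

$$
f_1:=D_\sigma(s,a)+b+c,\qquad f_2:=D_\sigma(s,a)+b-c
$$

*has $X=J$ and has order $m$. For some $\sigma$, the sequence starting from $x_0=0$ does not converge.*

*Proof.* Lemma 4.2(ii) gives $X=J$. At points of $J$ the tangent cone is $\mathbb R\times Q_m$, and (B1) is immediate.

To check (B2), let $(\xi,\mu,\zeta)$ belong to the dual cone $Q_m^*$, that is, have nonnegative inner product with all of $Q_m$. Then $\xi,\mu\ge0$, and

$$
\sqrt2\,t^{1/m}|\zeta|\le t\xi+\mu\qquad(t>0).\tag{4.1}
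$$

If its norm is at most $1$, then $|\zeta|\le\sqrt2\,\xi^{1/m}$: take $t=1/\xi$, or let $t\to\infty$ if $\xi=0$. Its distance from the ray through $(0,1,0)$ is thus at most $\sqrt3\,\xi^{1/m}$. On $J$ the normal cone is $-(\{0\}\times Q_m^*)$ and $\nabla f=(0,0,2,0)$. So (B2) holds with $F:=\mathbb R_+(0,0,-1,0)$ and $e:=(0,3^{m/2},0,0)$.

Suppose now that $\{x_n\}$ converges for every $\sigma$, and fix $\sigma$. By symmetry, $x_n=(s_n,a_n,b_n,0)$. By Lemma 3.4 the limit lies in $J$, so for large $n$ both projections agree with the projections onto $\mathbb R\times Q_m$. We consider only such $n$, with $\lambda_n\le1/4$. Then

$$
s_{n+1}=s_n-\lambda_n\partial_sD_\sigma(s_n,a_n),\tag{4.2}
$$

and user 2 computes

$$
(a_{n+1},b_{n+1},c_n')=P_{Q_m}(a_n',b_n-\lambda_n,\lambda_n),
$$

where $a_n':=a_n-\lambda_n\partial_aD_\sigma(s_n,a_n)\ge(1-2\lambda_n)a_n$.

Let $(\xi_n,\mu_n,\zeta_n)\in Q_m^*$ be the displacement caused by this projection. Its norm is at most $\sqrt2\lambda_n$, because $(a_n',b_n,0)\in Q_m$. We have

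$$
a_{n+1}\ge(1-2\lambda_n)a_n+\xi_n,\qquad b_{n+1}=b_n-\lambda_n+\mu_n.\tag{4.3}
$$

We claim that, for some $\kappa>0$ and all large $n$,

$$
a_n\ge\kappa\lambda_n^{m/(2m-1)}.\tag{4.4}
$$

If $m=1$, the point $(a_n',\lambda_n)$ is projected onto the planar wedge $|c|\le\sqrt2a$. This gives $a_{n+1}\ge\lambda_n/3\ge\lambda_{n+1}/3$.

Let $m>1$ and $m':=m/(m-1)$. We first show that, for a constant $\kappa_1>0$,

$$
\xi_n\ge\kappa_1\mu_n\Bigl(\frac{\lambda_n}{a_{n+1}+\lambda_n}\Bigr)^{m'}.\tag{4.5}
$$

We may assume $\mu_n>0$. If $c_n'<\lambda_n/2$, then $|\zeta_n|>\lambda_n/2$, and (4.1) with $t=4^m$ gives

$$
4^m\xi_n\ge2\sqrt2\lambda_n-\mu_n\ge\mu_n.
$$

If $c_n'\ge\lambda_n/2$, the projected point lies on the smooth boundary piece $c=\sqrt2a^{1/m}b^{1-1/m}>0$. The displacement is normal to this piece, so

$$
\frac{\xi_n}{\mu_n}=\frac{b_{n+1}}{(m-1)a_{n+1}}=\frac1{m-1}\Bigl(\frac{c_n'}{\sqrt2a_{n+1}}\Bigr)^{m'}\ge\frac1{m-1}\Bigl(\frac{\lambda_n}{3a_{n+1}}\Bigr)^{m'}.
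$$

This proves (4.5).

For large $n$, choose $l<n$ with $1\le\sum_{k=l}^{n-1}\lambda_k\le2$. Then $l\to\infty$ with $n$. Since $b_k\to0$, (4.3) gives $\sum_{k=l}^{n-1}\mu_k\ge1/2$. Also $\prod_{k=l}^{n-1}(1-2\lambda_k)\ge\omega:=\exp(-8)$. Hence (4.3) yields

$$
a_k\le a_n/\omega\quad(l\le k\le n),\qquad a_n\ge\omega\sum_{k=l}^{n-1}\xi_k.
$$

Using (4.5) and $\lambda_k\ge\lambda_n$, we obtain

$$
a_n\ge\frac{\omega\kappa_1}2\Bigl(\frac{\lambda_n}{a_n/\omega+\lambda_n}\Bigr)^{m'}.
$$

As $a_n\to0$, this forces $\lambda_n\le a_n$ for large $n$. Therefore $a_n^{1+m'}\ge\kappa_2\lambda_n^{m'}$ for some $\kappa_2>0$. Since $m'/(1+m')=m/(2m-1)$, claim (4.4) follows.

By (4.4) and the hypothesis, $\sum_n\lambda_na_n^2=\infty$. Let $s_\infty(\sigma):=\lim_ns_n\in[-1,1]$, and suppose that $\sigma$ is eventually equal to $\epsilon$. If $\epsilon s_\infty(\sigma)<1$, then (4.2) and Lemma 4.2(iii) give

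$$
\epsilon(s_{n+1}-s_n)\ge\lambda_na_n^2/288
$$

for large $n$, which is incompatible with convergence. Thus $s_\infty(\sigma)=\epsilon$.

It follows that $s_\infty$ takes each of the values $1$ and $-1$ on a dense subset of $\Sigma$, and so is nowhere continuous. But each $s_n$ is continuous in $\sigma$ by Lemma 4.2(i). This contradicts Proposition 2.4. ∎

*Proof of Theorem 1.2.* Part 1 follows from Theorems 3.5 and 4.1, and part 2 from Theorems 3.6 and 4.3. Part 5 is Proposition 3.8. Sufficiency in parts 3 and 4 follows from Theorem 3.6 and Proposition 3.7. For necessity in part 4, apply Theorem 4.3 to the polytope $(\mathbb R\times Q_1)\cap[-2,2]^4$.

For necessity in part 3, consider the isometry

$$
(s,a,b,c)\mapsto(2+s)\oplus\begin{pmatrix}a&c/\sqrt2\\c/\sqrt2&b\end{pmatrix}\oplus0_{d-3}
$$

onto a subspace $W$ of block-diagonal symmetric matrices. The positive semidefinite elements of $W$ correspond to $[-2,\infty)\times Q_2$. Take the divergent instance given by Theorem 4.3 for this set, and extend $f_1,f_2$ to all symmetric matrices by composing with $P_W$. Since $P_W$ preserves positive semidefiniteness, the extended problem has a solution. Its gradients lie in $W$, and projection onto the semidefinite cone maps $W$ into itself. The divergent sequence is therefore unchanged. ∎

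## 5. Conclusion and future work

For convex objectives with Lipschitz gradients and nonincreasing steps, the admissible step sizes of the parallel method depend on the constraint set. The exact condition over all closed convex sets is $\lambda_n=O(n^{-1/2})$. Sets that are equally simple to project onto have different thresholds: none for balls, cube summability for the class of polyhedra, and $7/3$-summability for semidefinite cones of size at least three.

These results do not cover nonsmooth objectives or nonmonotone steps. They are also worst-case statements, and the examples in Section 4 are built from infinitely many scales. It remains to decide whether slower steps are admissible when both the objectives and the set are semialgebraic, and which solution the method then selects.
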